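\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\PR}{\mathbb{P}_{\mathcal R}}
\newcommand{\ER}{\mathbb{E}_{\mathcal R}}
\newcommand{\VR}{\mathbb{V}_{\mathcal R}}
\newcommand{\hM}{\widehat M}
\newcommand{\hV}{\widehat V}
\newcommand{\RF}{\mathrm{RF}}
\newcommand{\FS}{\mathrm{FS}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Exactly Conservative Variance Estimation for Fuzzy Difference-in-Differences with Unknown Assignment Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Design-based inference for fuzzy difference-in-differences models assignment as rejective sampling with unknown, unequal probabilities, and relies on the Neyman variance estimator being conservative in large populations. I ask whether it is conservative in the population at hand. Among all designs with fixed arm sizes, it is conservative for all potential outcomes if and only if the first- and second-order assignment probabilities are those of complete randomization. Under rejective assignment, Neyman's inequality is \emph{reversed} on the natural analogue of constant effects. The ratio of the true variance to the expected estimate is at most $2$, and at most $1+1/(2d)+O(d^{-2})$, where $d$ is the sum of the variances of the assignment indicators. Both constants are sharp. A simple repair exists: the jackknife, with the largest term in each arm counted three times, is conservative at every population size, for all potential outcomes and all assignment probabilities. It is asymptotically equivalent to the Neyman estimator when no unit dominates.
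\end{abstract}

\section{Introduction}\label{sec:intro}

The usual standard error of a difference in means has a finite-sample justification. Under complete randomization, the expectation of its square is at least the true variance, whatever the potential outcomes and however few the units \citep{Neyman}. This matters because design-based arguments are often invoked for small populations, such as the states of a country.

Policies are seldom completely randomized. \citet{RR} therefore let each unit have its own unknown assignment probability and condition on the number assigned, which gives a rejective design. \citet{Picchetti} uses this model for fuzzy difference-in-differences (DiD). His Anderson--Rubin test and his sensitivity analysis are both studentized by the Neyman estimator, and he bounds its slack from below by a sum of squares. In both papers the comparison with the true variance is asymptotic. The sum of squares suggests that unequal probabilities only add slack, so that Neyman's exact inequality should survive. I ask whether it does and, if not, whether it can be restored without knowing the probabilities.

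First, I show that the exact inequality characterizes complete randomization up to second-order probabilities. No dependence between assignments can compensate for unequal probabilities. For rejective designs more is true. Suppose that the estimand obtained by deleting an unassigned unit does not depend on which unit is deleted. Under complete randomization this means constant effects, and the Neyman estimator is unbiased. Under every other rejective design it is biased downward, strictly so outside a subspace of bounded dimension. The proof identifies the bias with a Hodge--Riemann form of degree two.

Second, I find how large the shortfall can be. The true variance can approach twice the expected estimate, but cannot exceed it. This worst case already arises in the first stage of a fuzzy DiD with one never-taker and one switcher. I also give an explicit bound in terms of $d=\sum_i\pi_i(1-\pi_i)$, where $\pi_i$ is the assignment probability of unit $i$. Its leading term $1/(2d)$ cannot be improved.

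Third, I construct a variance estimator that is exactly conservative under all rejective designs at once. It needs no knowledge of the probabilities, no overlap and no moment condition. To achieve this by rescaling, one would have to double the Neyman estimator. The proposed estimator instead adds the largest squared leave-one-out change in each arm, twice, to the jackknife. It leaves the Anderson--Rubin test unchanged to first order.

\paragraph{Related literature}
The closest results are the asymptotic inequalities of \citet[Proposition 3.2]{RR} and \citet[Theorem 2]{Picchetti}. They rest on the variance approximation of \citet{Hajek}, whose expansions were refined, with unspecified constants, by \citet{BLR}. For a \emph{single} arm an exact inequality is known: it is equivalent to the theorem of \citet{Qualite} that rejective sampling is at least as efficient as sampling with replacement. The difficulty here is the covariance between the two arms. Exactly conservative estimators for general designs are studied by \citet{AS}, \citet{MDR}, \citet{HMS} and \citet{PW}, who take the design as known. The upward bias of the jackknife under independence goes back to \citet{ES}; see \citet{Hansen} for regression. We will see that the plain jackknife loses this property under rejective assignment. Two of my tools are borrowed. The mixed Hodge--Riemann relations are due to \citet{Timorin} and \citet{DN}, and the cancellation of unit-specific odds between two draws is the one behind conditional inference in the model of \citet{Rasch}.

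Section~\ref{sec:setup} fixes notation. Sections~\ref{sec:sign} and \ref{sec:size} treat the sign and the size of the bias, Section~\ref{sec:repair} gives the new estimator, and Section~\ref{sec:num} reports some exact calculations. All proofs are in Appendix~\ref{app}.

\section{Setup}\label{sec:setup}

\subsection{Potential outcomes and assignment}

There are $N$ units observed in two periods. Under assignment $z\in\{0,1\}$, unit $i$ has outcome change $\Delta Y_i(z)$ and treatment change $\Delta D_i(z)$, both nonrandom. As in \citet{Picchetti}, the pair $(\Delta D_i(1),\Delta D_i(0))$ is $(1,0)$ for a complier, $(1,1)$ for a switcher and $(0,0)$ for a never-taker or always-taker. For a hypothesized effect $b$, put
\[
x_i=\Delta Y_i(1)-b\,\Delta D_i(1),\qquad y_i=\Delta Y_i(0)-b\,\Delta D_i(0).
\]
We call $(x,y)\in\mathbb R^{2N}$ a \emph{population}. Every population is compatible with exclusion and monotonicity, since all units may be compliers. The results apply equally to any other linear combination of $\Delta Y$ and $\Delta D$, such as the first stage.

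Let $Z_i$ be the assignment indicator and $S=\{i:Z_i=1\}$. The arm sizes $N_1=|S|$ and $N_0=N-N_1$ are fixed, and $N_1,N_0\ge2$ throughout. We observe $R_i=x_i$ if $i\in S$ and $R_i=y_i$ otherwise.

\begin{assumption}[Rejective assignment]\label{ass:design}
There are unknown odds $w_1,\dots,w_N>0$, which may depend on the population, such that $\PR(S=s)\propto\prod_{i\in s}w_i$ over the sets $s$ of size $N_1$.
\end{assumption}

This is Assumption 3 of \citet{Picchetti}. Equal odds give complete randomization. We write $\ER$ and $\VR$ for the mean and variance over assignments, and set
\[
\pi_i=\PR(Z_i=1),\qquad q_i=1-\pi_i,\qquad v_i=\pi_iq_i,\qquad d_N=\sum_iv_i .
\]

\subsection{The statistic and its variance}

Let $\bar x$ and $\hat s_1^2$ be the sample mean and variance of $R_i$ among assigned units, with divisor $N_1-1$ for the variance. Define $\bar y$ and $\hat s_0^2$ in the same way among unassigned units. The Anderson--Rubin statistic is $\hM/\hV^{1/2}$, where
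\[
\hM=\bar x-\bar y=\widehat\tau_\RF-b\,\widehat\tau_\FS,\qquad \hV=\frac{\hat s_1^2}{N_1}+\frac{\hat s_0^2}{N_0},
\]
and $\widehat\tau_\RF,\widehat\tau_\FS$ are the reduced-form and first-stage DiD estimators. Let $m=\ER[\hM]$. When $\ER[\widehat\tau_\FS]\neq0$, the Wald-DiD design estimand $\beta_R=\ER[\widehat\tau_\RF]/\ER[\widehat\tau_\FS]$ equals $b$ exactly when $m=0$. We write $\hM_{-i}$ for the difference in means computed without unit $i$.

A variance estimator is \emph{exactly conservative} under a design if its expectation is at least $\VR[\hM]$ for every population.

The asymptotic theory uses the centred responses
\[
f_i=\frac{x_i-\ER[\bar x]}{N_1},\qquad g_i=\frac{y_i-\ER[\bar y]}{N_0},\qquad c_i=f_i+g_i .
\]
With $U=\sum_{i\in S}f_i$ and $W=\sum_{i\notin S}g_i$, both of mean zero,
\begin{equation}\label{eq:linear}
\hM-m=U-W=\sum_{i\in S}c_i-\sum_{i=1}^Ng_i .
\end{equation}
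Put $V_1=\sum_i\pi_if_i^2$, $V_0=\sum_iq_ig_i^2$ and $V_N^+=V_1+V_0$. H\'ajek's approximation to $\VR[\hM]$ is $V_N=\min_\gamma\sum_iv_i(c_i-\gamma)^2$. The identity $\pi_if_i^2+q_ig_i^2-v_ic_i^2=(\pi_if_i-q_ig_i)^2$ gives the inequality used by \citet{RR} and \citet{Picchetti}:
\begin{equation}\label{eq:slack}
V_N\le\sum_iv_ic_i^2\le V_N^+ .
\end{equation}
Our concern is the relation between $\VR[\hM]$ and $\ER[\hV]$ themselves.

\section{The sign of the bias}\label{sec:sign}

The first two results hold for any design with fixed arm sizes. Let $\pi_{ij}^{zz'}=\PR(Z_i=z,Z_j=z')$.

\begin{lemma}[Exact bias]\label{lem:bias}
For any design with fixed arm sizes,
\[
\VR[\hM]-\ER[\hV]=\sum_{i\ne j}\Bigl\{\frac{\pi^{11}_{ij}x_ix_j}{N_1(N_1-1)}-\frac{2\pi^{10}_{ij}x_iy_j}{N_1N_0}+\frac{\pi^{00}_{ij}y_iy_j}{N_0(N_0-1)}\Bigr\}-m^2 ,
\]
where the sum is over ordered pairs.
\end{lemma}

\begin{theorem}[Converse to Neyman's inequality]\label{thm:converse}
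Consider any design with fixed arm sizes and $0<\pi_i<1$ for all $i$. Then $\hV$ is exactly conservative if and only if
\[
\pi_i=\frac{N_1}{N}\quad\text{and}\quad\pi^{11}_{ij}=\frac{N_1(N_1-1)}{N(N-1)}\qquad\text{for all }i\ne j .
\]
Under Assumption~\ref{ass:design}, this holds if and only if assignment is completely randomized.
\end{theorem}

The proof uses populations supported on two units, so one might suspect that failures are contrived. The next theorem shows that they occur in the very case in which Neyman's inequality is an equality. Define the \emph{leave-one-out estimands}
\[
\mu_i=\ER[\hM_{-i}\mid Z_i=0].
\]
Under complete randomization, $\mu_i$ is the average of $x_j-y_j$ over $j\ne i$. The condition $\mu_1=\dots=\mu_N$ then says that $x_i-y_i$ is constant, which is when $\hV$ is unbiased.

\begin{theorem}[Reversed inequality]\label{thm:reverse}
Suppose Assumption~\ref{ass:design} holds. (a) If $\mu_1=\dots=\mu_N$, then $\ER[\hV]\le\VR[\hM]$. (b) If the odds are not all equal, there is a linear space of populations, of dimension at least $N-3$, on which $\mu_1=\dots=\mu_N=m=0$ and the inequality is strict except at the origin.
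\end{theorem}

This space is large enough that causal identifying restrictions do not exclude it. \citet[Theorem 1]{Picchetti} shows that $\beta_R$ equals the assignment-weighted complier effect $\beta_C$ when $\pi_i$ is uncorrelated across units with both $\Delta Y_i(0)$ and $\Delta D_i(0)$. These two conditions are design-based parallel trends in outcomes and in treatment.

\begin{corollary}[Failure under a correct causal model]\label{cor:causal}
Suppose Assumption~\ref{ass:design} holds with $N\ge5$ and odds that are not all equal. For each $b$ there are potential outcomes satisfying exclusion, monotonicity and both parallel trends conditions, with $\beta_R=\beta_C=b$, for which $\ER[\hV]<\VR[\hM]$.
\end{corollary}

\section{The size of the bias}\label{sec:size}

Each arm is well behaved on its own. The first inequality in each chain below is the result of \citet{Qualite}; the appendix includes a short derivation.

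\begin{lemma}[One arm]\label{lem:arm}
Under Assumption~\ref{ass:design}, $\ER[U^2]\le V_1\le\ER[\hat s_1^2]/N_1$ and $\ER[W^2]\le V_0\le\ER[\hat s_0^2]/N_0$.
\end{lemma}

To handle both arms together, let $S'$ be an independent copy of $S$. Let $T=S\,\triangle\,S'$ be the set of units on which the two draws disagree, and let $K=|S\setminus S'|$, so that $|T|=2K$. On $T$ the unknown odds cancel.

\begin{lemma}[Two draws]\label{lem:two}
Under Assumption~\ref{ass:design}, given $S\cap S'$ and $T$, the set $S\setminus S'$ is uniform over the $K$-subsets of $T$. Hence, for any real numbers $a_1,\dots,a_N$,
\begin{equation}\label{eq:two}
\VR\Bigl[\sum_{i\in S}a_i\Bigr]=\frac12\,\ER\Bigl[\Bigl(1+\frac1{2K-1}\Bigr)\sum_{i\in T}(a_i-\bar a_T)^2\Bigr],
\end{equation}
where $\bar a_T$ is the mean over $T$ and empty sums are zero.
\end{lemma}

Define the nonincreasing function
\[
\rho(d)=\min\Bigl\{1,\ \frac1{2(d-1)}+\frac1{(d-1)^2}\Bigr\}\ \text{ for }d>1,\qquad\rho(d)=1\ \text{ for }d\le1 .
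\]
Suprema of ratios below are over populations with $\ER[\hV]>0$.

\begin{theorem}[Worst-case shortfall]\label{thm:size}
(a) Under Assumption~\ref{ass:design}, every population satisfies
\[
\VR[\hM]\le\{1+\rho(d_N)\}V_N\le\{1+\rho(d_N)\}\ER[\hV].
\]
(b) For each $N_1$ and $N_0$, the supremum of $\VR[\hM]/\ER[\hV]$ over rejective designs and populations is $2$.
(c) Let $\Lambda(d)$ be the supremum of the same ratio over all arm sizes, rejective designs with $d_N\ge d$ and populations. Then $d\{\Lambda(d)-1\}\to1/2$ as $d\to\infty$.
\end{theorem}

The upper bound in (b) also follows from Lemma~\ref{lem:arm} alone. Part (a) is a one-sided, finite-sample form of H\'ajek's approximation, and part (c) shows that its leading constant is the best possible.

\begin{remark}[The first stage]\label{rem:fs}
Without switchers, $\Delta D_i(0)=0$ for all $i$, and Lemma~\ref{lem:arm} shows that the Neyman estimator for the first stage is never biased downward. One switcher can destroy this property. When $N_1=N_0$, the factor $2$ is approached by the first stage of a population with one switcher, one never-taker and $N-2$ compliers.
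\end{remark}

\begin{remark}[Calibration]\label{rem:cal}
We have $d_N=N_1N_0/N-N\sigma_\pi^2$, where $\sigma_\pi$ is the standard deviation of the $\pi_i$. This is the parameter that \citet[Remark 5]{Picchetti} uses to calibrate his sensitivity analysis. An upper bound on $\sigma_\pi$ gives a lower bound $d$ on $d_N$, and $\{1+\rho(d)\}\hV$ is then exactly conservative.
\end{remark}

\section{Exactly conservative estimation and inference}\label{sec:repair}

We now assume nothing about the odds. A quadratic form in the $R_i$ that is invariant to permutations and to shifts within each arm is a linear combination of $\hat s_1^2$ and $\hat s_0^2$. Such estimators can be repaired only at a first-order cost.

\begin{proposition}[The cost of rescaling]\label{prop:quad}
Let $\lambda_1,\lambda_0>0$. The estimator $\lambda_1\hat s_1^2/N_1+\lambda_0\hat s_0^2/N_0$ is exactly conservative under every rejective design if and only if $1/\lambda_1+1/\lambda_0\le1$.
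\end{proposition}

The samples that force this cost contain one influential unit in each arm, and influence is observable. Let $J_i=\hM-\hM_{-i}$, so that $J_i=(R_i-\bar x)/(N_1-1)$ for assigned units and $J_i=-(R_i-\bar y)/(N_0-1)$ for the others. The sum $\sum_iJ_i^2$ is the jackknife estimator in its HC3 form. Define
\begin{equation}\label{eq:Vstar}
\hV^*=\sum_{i=1}^NJ_i^2+2\max_{i\in S}J_i^2+2\max_{i\notin S}J_i^2 .
\end{equation}

\begin{theorem}[An exactly conservative estimator]\label{thm:repair}
(a) Under Assumption~\ref{ass:design}, $\ER[\hV^*]\ge\VR[\hM]$ for all $N_1,N_0\ge2$, all odds and all populations.
(b) Let $N_1=N_0=n$. If both coefficients $2$ in \eqref{eq:Vstar} are replaced by $\gamma<1-1/(n-1)$, then (a) fails for some odds and some population. In particular, it fails for the plain jackknife when $n\ge3$.
\end{theorem}

The smallest coefficient that works for all arm sizes therefore lies in $[1,2]$. I have not determined it.

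There is also a matrix version. Let $\mathbf j_i\in\mathbb R^2$ be the change in $(\widehat\tau_\RF,\widehat\tau_\FS)'$ from deleting unit $i$. For $z\in\{0,1\}$ put $G_z=\sum_{i:Z_i=z}\mathbf j_i\mathbf j_i'$ and $h_z=\max_{i:Z_i=z}\mathbf j_i'G_z^{\dagger}\mathbf j_i$, where $\dagger$ denotes the Moore--Penrose inverse. Thus $h_z$ is the largest leverage in arm $z$.

\begin{corollary}[Reduced form and first stage jointly]\label{cor:matrix}
Let $\widehat\Sigma^*=(1+2h_1)G_1+(1+2h_0)G_0$. Under Assumption~\ref{ass:design}, $\ER[\widehat\Sigma^*]-\VR[(\widehat\tau_\RF,\widehat\tau_\FS)']$ is positive semidefinite.
\end{corollary}

With $\widehat\Sigma^*$, the Anderson--Rubin confidence set is still the solution of a quadratic inequality in $b$. With $\hV^*$ the inequality is piecewise quadratic. Finally, the correction in $\hV^*$ is negligible unless a single unit dominates.

\begin{corollary}[Large populations]\label{cor:asym}
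Consider a sequence of populations and rejective designs with $V_N^+>0$ and $\varepsilon_N=\max_i\max(f_i^2,g_i^2)/V_N^+\to0$. Then $\hV\le\hV^*=\hV\{1+O_p(\varepsilon_N)\}$ and, for $\alpha\in(0,1)$,
\[
\limsup_N\PR\bigl(|\hM-m|>z_{1-\alpha/2}\hV^{1/2}\bigr)\le\alpha .
\]
The same bound therefore holds with $\hV^*$ in place of $\hV$.
\end{corollary}

No overlap is required. Assumption 4 of \citet{Picchetti} gives $\max_i\max(f_i^2,g_i^2)=O(N^{-3/2})$ and $\liminf_NNV_N^+>0$, so that $\varepsilon_N=O(N^{-1/2})$. If outcomes are also bounded, $\varepsilon_N=O(N^{-1})$. Since $\hV^*\ge\hV$, his coverage results for the Anderson--Rubin and sensitivity sets remain valid with $\hV^*$.

\begin{remark}[Scope]
Like Neyman's inequality, Theorem~\ref{thm:repair} concerns the expectation of the variance estimator. It does not assert finite-sample coverage for intervals based on normal critical values.
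\end{remark}

\section{Numerical illustration}\label{sec:num}

Take $N_1=N_0=2$. Two units have odds $1$ and $x_i=y_i=0$, and two have odds $\theta$ and $x_i=y_i=1$. The number $H$ of assigned units of the second kind equals $0,1,2$ with probabilities proportional to $1,4\theta,\theta^2$. Here $\hM=H-1$ and $\hV=\frac12\mathbf 1\{H=1\}$, so
\[
\frac{\VR[\hM]}{\ER[\hV]}=1+\frac{(1-\theta)^2}{1+4\theta+\theta^2}.
\]
The ratio exceeds one for every $\theta\ne1$, although outcomes are binary and effects are constant. Table~\ref{tab} gives some values.

\begin{table}[ht]
\caption{\label{tab}Exact shortfall of the Neyman estimator with four units.}
\begin{center}
\begin{tabular}{lccccc}
\hline\hline
Odds $\theta$ & $1$ & $1/2$ & $1/4$ & $1/10$ & $\to0$\\
\hline
Smallest $\pi_i$ & $1/2$ & $5/13$ & $3/11$ & $7/47$ & $0$\\
$\VR[\hM]/\ER[\hV]$ & $1$ & $14/13$ & $14/11$ & $74/47$ & $2$\\
\hline\hline
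\end{tabular}
\end{center}
\end{table}

In moderate populations an exact guarantee can be cheap. If $N=50$ and all $\pi_i$ are known to lie in $[1/4,3/4]$, then $d_N\ge9.375$, and $1.074\,\hV$ is exactly conservative by Theorem~\ref{thm:size}. If nothing is known about the $\pi_i$, the cost depends on the sample. With $n$ units per arm and a binary $R_i$ split evenly in each arm, $\hV^*/\hV=(n+2)/(n-1)$, or about $1.06$ for $n=50$. With a single outlier in each arm, the ratio is about $3$.

\section{Conclusion}

With unequal assignment probabilities, the Neyman estimator is conservative only in the limit. Its exact inequality requires the pairwise probabilities of complete randomization, and under rejective assignment the classical case of equality becomes a downward bias. The relative shortfall is of order $1/d_N$ at worst, and the true variance never exceeds twice the expected estimate. Giving extra weight to the most influential unit in each arm restores the exact guarantee without any knowledge of the probabilities. The best coefficient in \eqref{eq:Vstar} and the extension to staggered adoption remain open.

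\begin{thebibliography}{99}
\bibitem[Abramowitz and Stegun(1964)]{AbSt} Abramowitz, M. and Stegun, I. A. (1964). \emph{Handbook of Mathematical Functions}. National Bureau of Standards.
\bibitem[Aronow and Samii(2017)]{AS} Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics} 11, 1912--1947.
\bibitem[Berger(1998)]{Berger} Berger, Y. G. (1998). Rate of convergence to normal distribution for the Horvitz--Thompson estimator. \emph{Journal of Statistical Planning and Inference} 67, 209--226.
\bibitem[Boistard et al.(2012)]{BLR} Boistard, H., Lopuha\"a, H. P. and Ruiz-Gazen, A. (2012). Approximation of rejective sampling inclusion probabilities and application to high order correlations. \emph{Electronic Journal of Statistics} 6, 1967--1983.
\bibitem[Br\"and\'en and Jonasson(2012)]{BJ} Br\"and\'en, P. and Jonasson, J. (2012). Negative dependence in sampling. \emph{Scandinavian Journal of Statistics} 39, 830--838.
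\bibitem[Dinh and Nguy\^en(2006)]{DN} Dinh, T.-C. and Nguy\^en, V.-A. (2006). The mixed Hodge--Riemann bilinear relations for compact K\"ahler manifolds. \emph{Geometric and Functional Analysis} 16, 838--849.
\bibitem[Efron and Stein(1981)]{ES} Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9, 586--596.
\bibitem[H\'ajek(1964)]{Hajek} H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Annals of Mathematical Statistics} 35, 1491--1523.
\bibitem[Hansen(2022)]{Hansen} Hansen, B. E. (2022). Jackknife standard errors for clustered regression. Working paper, University of Wisconsin.
\bibitem[Harshaw et al.(2021)]{HMS} Harshaw, C., Middleton, J. A. and S\"avje, F. (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.
\bibitem[Joag-Dev and Proschan(1983)]{JP} Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Annals of Statistics} 11, 286--295.
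\bibitem[Mukerjee et al.(2018)]{MDR} Mukerjee, R., Dasgupta, T. and Rubin, D. B. (2018). Using standard tools from finite population sampling to improve causal inference for complex experiments. \emph{Journal of the American Statistical Association} 113, 868--881.
\bibitem[Neyman(1923)]{Neyman} Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statistical Science} 5 (1990), 465--472.
\bibitem[Park and Wager(2026)]{PW} Park, B. and Wager, S. (2026). Neyman jackknife: Design-based variance estimation for causal inference under interference. arXiv:2604.24017.
\bibitem[Picchetti(2026)]{Picchetti} Picchetti, P. (2026). Design-based inference for fuzzy difference-in-differences. arXiv:2611.24402.
\bibitem[Qualit\'e(2008)]{Qualite} Qualit\'e, L. (2008). A comparison of conditional Poisson sampling versus unequal probability sampling with replacement. \emph{Journal of Statistical Planning and Inference} 138, 1428--1432.
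\bibitem[Rambachan and Roth(2026)]{RR} Rambachan, A. and Roth, J. (2026). Design-based uncertainty for quasi-experiments. \emph{Journal of the American Statistical Association} 121, 477--491.
\bibitem[Rasch(1960)]{Rasch} Rasch, G. (1960). \emph{Probabilistic Models for Some Intelligence and Attainment Tests}. Danish Institute for Educational Research.
\bibitem[Timorin(1998)]{Timorin} Timorin, V. A. (1998). Mixed Hodge--Riemann bilinear relations in a linear context. \emph{Functional Analysis and Its Applications} 32, 268--272.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We rely on two groups of published results. For the first, let $\mathcal H=\mathbb R[t_1,\dots,t_N]/(t_1^2,\dots,t_N^2)$, and let $\int\xi$ denote the coefficient of $t_1\cdots t_N$ in $\xi\in\mathcal H$.

\begin{lemma}[Mixed Hodge--Riemann relations]\label{lem:HR}
Let $1\le r\le N/2$, let $\ell_0,\dots,\ell_{N-2r}$ be linear forms in $t_1,\dots,t_N$ with strictly positive coefficients, and put $\Omega=\ell_1\cdots\ell_{N-2r}$. If $\xi\in\mathcal H$ is nonzero and homogeneous of degree $r$, and $\xi\,\Omega\,\ell_0=0$, then $(-1)^r\int\xi^2\Omega>0$.
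\end{lemma}

This is the theorem of \citet{DN} in bidegree $(r,r)$ for the manifold $(\mathbb{CP}^1)^N$. Its real cohomology ring is $\mathcal H$, and its K\"ahler classes are the linear forms with positive coefficients. The lemma also follows from \citet{Timorin} on taking $t_j=\sqrt{-1}\,dz_j\wedge d\bar z_j$. We need only $r=1$ and $r=2$.

\begin{lemma}[Rejective sampling]\label{lem:rej}
Consider a rejective design of any fixed size. (a) If $\varphi_1,\dots,\varphi_N$ are nonnegative, and are all nondecreasing or all nonincreasing, then $\ER[\prod_j\varphi_j(Z_j)]\le\prod_j\ER[\varphi_j(Z_j)]$. (b) Let $\bar c=\sum_iv_ic_i/d_N$. If $d_N\to\infty$ and $\max_i(c_i-\bar c)^2/V_N\to0$, then $V_N^{-1/2}\sum_i(Z_i-\pi_i)c_i$ converges in distribution to $N(0,1)$.
\end{lemma}

Part (a) is a consequence of negative association \citep{JP,BJ}. Part (b) is the central limit theorem of \citet{Hajek} and \citet{Berger}, in the form stated by \citet[Lemma 2]{Picchetti}.

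Write $\kappa_{ij}=\pi_i\pi_j-\pi_{ij}^{11}$ for $i\ne j$. Because $\sum_jZ_j$ is constant,
\begin{equation}\label{eq:rows}
\sum_{j\ne i}\kappa_{ij}=v_i
\end{equation}
for any design with fixed arm sizes. Under Assumption~\ref{ass:design}, $\kappa_{ij}\ge0$ by Lemma~\ref{lem:rej}(a).

\subsection{Proofs for Section~\ref{sec:sign}}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Expanding the sample variances gives
\begin{equation}\label{eq:ustat}
\hM^2-\hV=\frac{\sum_{i\ne j\in S}x_ix_j}{N_1(N_1-1)}-2\bar x\bar y+\frac{\sum_{i\ne j\in S^c}y_iy_j}{N_0(N_0-1)} .
\end{equation}
Take expectations and subtract $m^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By Lemma~\ref{lem:bias}, the bias depends on the design only through its first- and second-order probabilities. Sufficiency therefore follows from Neyman's inequality. For necessity, suppose that $\hV$ is exactly conservative.

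\textsc{Step} 1 (the marginals determine the covariances). Fix $i\ne j$ and $\sigma\in\{-1,1\}$. Let
\[
x_i=N_1/\pi_i,\quad y_i=N_0/q_i,\quad x_j=\sigma N_1/\pi_j,\quad y_j=\sigma N_0/q_j,
\]
with all other entries zero. Then $m=0$, and Lemma~\ref{lem:bias} gives $\VR[\hM]-\ER[\hV]=2\sigma B_{ij}$, where
\[
B_{ij}=\frac{N_1}{N_1-1}\frac{\pi^{11}_{ij}}{\pi_i\pi_j}-\frac{\pi^{10}_{ij}}{\pi_iq_j}-\frac{\pi^{01}_{ij}}{q_i\pi_j}+\frac{N_0}{N_0-1}\frac{\pi^{00}_{ij}}{q_iq_j}.
\]
Both signs are allowed, so $B_{ij}=0$. Substituting $\pi^{11}_{ij}=\pi_i\pi_j-\kappa_{ij}$, $\pi^{10}_{ij}=\pi_iq_j+\kappa_{ij}$, $\pi^{01}_{ij}=q_i\pi_j+\kappa_{ij}$ and $\pi^{00}_{ij}=q_iq_j-\kappa_{ij}$ yields
\[
\frac1{N_1-1}+\frac1{N_0-1}=\frac{\kappa_{ij}}{v_iv_j}\Bigl(1+\frac{q_iq_j}{N_1-1}+\frac{\pi_i\pi_j}{N_0-1}\Bigr).
\]
That is, $\kappa_{ij}=v_i\phi_i(\pi_j)$, where $\phi_i(t)=(N-2)\,t(1-t)/A_i(t)$ and
\[
A_i(t)=(N_1-1)(N_0-1)+(N_0-1)q_i(1-t)+(N_1-1)\pi_it .
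\]
By \eqref{eq:rows}, $\sum_{j\ne i}\phi_i(\pi_j)=1$.

\textsc{Step} 2 (equality in Jensen's inequality). The function $A_i$ is affine and positive on $[0,1]$, and
\[
\phi_i''(t)=-2(N-2)A_i(0)A_i(1)/A_i(t)^3<0 .
\]
The mean of $\pi_j$ over $j\ne i$ is $\bar t=(N_1-\pi_i)/(N-1)$, and $1-\bar t=(N_0-q_i)/(N-1)$. Moreover,
\[
(N-1)A_i(\bar t)=(N-2)(N_1-\pi_i)(N_0-q_i).
\]
Indeed, both sides are quadratics in $\pi_i$ with leading coefficient $-(N-2)$. Both equal $(N-2)N_1(N_0-1)$ at $\pi_i=0$ and $(N-2)(N_1-1)N_0$ at $\pi_i=1$. Hence
\[
(N-1)\phi_i(\bar t)=1=\sum_{j\ne i}\phi_i(\pi_j).
\]
Strict concavity forces $\pi_j=\bar t$ for all $j\ne i$. As $i$ is arbitrary and $N\ge4$, all the $\pi_j$ equal $N_1/N$. Then $\kappa_{ij}=v_i/(N-1)$, which gives the stated value of $\pi^{11}_{ij}$.

Finally, under Assumption~\ref{ass:design} we have $\pi^{10}_{ij}/\pi^{01}_{ij}=w_i/w_j$. Since $\pi_i-\pi_j=\pi^{10}_{ij}-\pi^{01}_{ij}$, equal probabilities imply equal odds.
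\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
\textsc{Step} 1 (the bias as a Hodge--Riemann form). In $\mathcal H$, define
\[
L_1=\sum_iw_it_i,\quad L_0=\sum_it_i,\quad X=\sum_iw_ix_it_i,\quad Y=\sum_iy_it_i .
\]
The coefficient of $t_1\cdots t_N$ in a product of $N$ linear forms is a sum over bijections between factors and units. Group these bijections by the set $s$ of units matched to a factor $L_1$ or $X$, and write $w_s=\prod_{i\in s}w_i$. This gives $C:=\int L_1^{N_1}L_0^{N_0}=N_1!\,N_0!\sum_{|s|=N_1}w_s$ and
\begin{equation}\label{eq:moments}
\begin{aligned}
\int XL_1^{N_1-1}L_0^{N_0}&=C\,\ER[\bar x],\\
\int X^2L_1^{N_1-2}L_0^{N_0}&=C\,\ER\Bigl[\frac{\sum_{i\ne j\in S}x_ix_j}{N_1(N_1-1)}\Bigr],\\
\int XYL_1^{N_1-1}L_0^{N_0-1}&=C\,\ER[\bar x\bar y],\\
\int Y^2L_1^{N_1}L_0^{N_0-2}&=C\,\ER\Bigl[\frac{\sum_{i\ne j\in S^c}y_iy_j}{N_0(N_0-1)}\Bigr].
\end{aligned}
\end{equation}
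Put $\xi=XL_0-YL_1$ and $\Omega=L_1^{N_1-2}L_0^{N_0-2}$. By \eqref{eq:ustat} and \eqref{eq:moments},
\begin{equation}\label{eq:HRform}
\VR[\hM]-\ER[\hV]=C^{-1}\int\xi^2\Omega-m^2 .
\end{equation}

\textsc{Step} 2 (the leave-one-out estimands). The element
\[
\xi\Omega L_1=XL_1^{N_1-1}L_0^{N_0-1}-YL_1^{N_1}L_0^{N_0-2}
\]
has degree $N-1$. By the same counting, its coefficient on $\prod_{j\ne i}t_j$ is
\[
N_1!\,(N_0-1)!\sum_{s\not\ni i}w_s\Bigl\{\frac1{N_1}\sum_{j\in s}x_j-\frac1{N_0-1}\sum_{j\notin s,\,j\ne i}y_j\Bigr\}=\frac{C\,q_i\mu_i}{N_0}.
\]
Thus $\xi\Omega L_1=0$ if and only if every $\mu_i$ is zero. Also, $\hM$ is the average of $\hM_{-i}$ over $i\notin S$, so $m=\sum_iq_i\mu_i/N_0$.

\textsc{Step} 3 (part (a)). If the $\mu_i$ are equal, their common value is $m$. Subtracting $m$ from every $x_i$ changes neither $\VR[\hM]$ nor $\hV$, so we may assume that $\mu_i=m=0$. Apply Lemma~\ref{lem:HR} with $r=2$ and $\ell_0=L_1$. It shows that \eqref{eq:HRform} is nonnegative, and positive unless $\xi=0$.

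\textsc{Step} 4 (part (b)). The populations with $\mu_1=\dots=\mu_N=0$ form a linear space $\mathcal L$ of dimension at least $N$. The equation $\xi=0$ reads
\[
w_ix_i+w_jx_j=w_jy_i+w_iy_j\qquad\text{for all }i\ne j .
\]
Relabel so that $w_1\ne w_2$. For $j\ge3$, the equations for the pairs $(1,j)$ and $(2,j)$ express $w_jx_j-w_1y_j$ and $w_jx_j-w_2y_j$ in terms of $(x_1,y_1,x_2,y_2)$. They therefore determine $(x_j,y_j)$. The pair $(1,2)$ imposes one nontrivial restriction on these four numbers. So $\{\xi=0\}$ is a subspace of $\mathcal L$ of dimension at most $3$, and any complement of it in $\mathcal L$ has the required properties.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:causal}]
The space in Theorem~\ref{thm:reverse}(b) has dimension at least $2$. It therefore contains a nonzero $(x,y)$ with $\sum_i(\pi_i-N_1/N)y_i=0$. Make every unit a complier, with $\Delta Y_i(0)=y_i$ and $\Delta Y_i(1)=x_i+b$. Both parallel trends conditions hold. Since $\widehat\tau_\FS=1$ and $m=0$, we have $\beta_C=\beta_R=b$.
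\end{proof}

\subsection{Proofs for Section~\ref{sec:size}}

\begin{proof}[Proof of Lemma~\ref{lem:arm}]
Use \eqref{eq:moments} with $f$ in place of $x$, and let $\Omega=L_1^{N_1-2}L_0^{N_0}$. The element $X\Omega L_1$ has degree $N$ and vanishes because $\ER[U]=0$. Lemma~\ref{lem:HR} with $r=1$ gives $\ER[\sum_{i\ne j\in S}f_if_j]\le0$, that is, $\ER[U^2]\le V_1$. Next,
\begin{equation}\label{eq:s1}
\frac{\hat s_1^2}{N_1}=\frac{N_1}{N_1-1}\Bigl(\sum_{i\in S}f_i^2-\frac{U^2}{N_1}\Bigr),
\end{equation}
which has expectation $(N_1V_1-\ER[U^2])/(N_1-1)\ge V_1$. The other arm is symmetric, since $S^c$ is rejective with odds $1/w_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
The probability of $(S,S')=(s,s')$ is proportional to $\prod_{i\in s\cap s'}w_i^2\prod_{i\in s\triangle s'}w_i$, which proves the uniformity. Now
\[
\sum_{i\in S}a_i-\sum_{i\in S'}a_i=2\sum_{i\in S\setminus S'}(a_i-\bar a_T).
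\]
The sum on the right is over a simple random sample of $K$ out of $2K$ units. It has conditional mean zero and conditional variance $K\{2(2K-1)\}^{-1}\sum_{i\in T}(a_i-\bar a_T)^2$. The variance in \eqref{eq:two} is half the second moment of the left side.
\end{proof}

The following example is used several times. Fix $a,a'\in\mathbb R$ and $\epsilon\in(0,1)$. Let $x_N=N_1a$ and $y_1=-N_0a'$, with all other entries zero. Take $w_1=1-\epsilon$, $w_N=\epsilon$, $w_i=\omega$ for $2\le i\le N_1$, and $w_i=1/\omega$ for $N_1<i<N$. As $\omega\to\infty$, the design converges to the one that gives probability $1-\epsilon$ to $s_0=\{1,\dots,N_1\}$ and probability $\epsilon$ to $s_1=\{2,\dots,N_1,N\}$. At $s_0$ all observed responses vanish. At $s_1$,
\[
\hM=a+a',\qquad\hat s_1^2/N_1=a^2,\qquad\hat s_0^2/N_0=a'^2 .
\]
Let $\widetilde V$ be any estimator that does not depend on the odds and vanishes when all observed responses do. There are finitely many assignments, so as $\omega\to\infty$,
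\begin{equation}\label{eq:swap}
\VR[\hM]\to\epsilon(1-\epsilon)(a+a')^2,\qquad\ER[\widetilde V]\to\epsilon\,\widetilde V(s_1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
\textsc{Step} 1 (reduction to a moment of $K$). Replacing $\bar a_T$ by a constant can only increase the right side of \eqref{eq:two}. Also $\PR(i\in T)=2v_i$. By \eqref{eq:linear} and the symmetry between $S$ and $S'$, for every $\gamma$,
\begin{equation}\label{eq:ri}
\VR[\hM]\le\sum_i(1+r_i)v_i(c_i-\gamma)^2,\qquad r_i=\ER\Bigl[\frac1{2K-1}\Bigm|i\in S\setminus S'\Bigr].
\end{equation}
Clearly $r_i\le1$.

\textsc{Step} 2 (bounding $r_i$). Suppose that $d_N>1$, and condition on $Z_i=1$ and $Z_i'=0$. The vectors $(Z_j)_{j\ne i}$ and $(Z'_j)_{j\ne i}$ are then independent and rejective, and $K-1=\sum_{j\ne i}Z_j(1-Z_j')$. The conditional means of $Z_j$ and $1-Z_j'$ are $\pi_j^*=\pi_j-\kappa_{ij}/\pi_i$ and $q_j^*=q_j-\kappa_{ij}/q_i$. For $u\in[0,1]$, apply Lemma~\ref{lem:rej}(a) first to $Z$ given $Z'$ and then to $Z'$:
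\[
\ER[u^{K-1}\mid i\in S\setminus S']\le\prod_{j\ne i}\{1-(1-u)\pi_j^*q_j^*\}\le\exp\Bigl\{-(1-u)\sum_{j\ne i}\pi_j^*q_j^*\Bigr\}.
\]
By \eqref{eq:rows}, $\kappa_{ij}\ge0$ and $v_i\le\min(\pi_i,q_i)$,
\[
\sum_{j\ne i}\pi_j^*q_j^*\ge d_N-v_i-\sum_{j\ne i}\kappa_{ij}\Bigl(\frac{q_j}{\pi_i}+\frac{\pi_j}{q_i}\Bigr)\ge d_N-v_i-\max(\pi_i,q_i)\ge d_N-1 .
\]
Put $\lambda=d_N-1$. Since $1/(2K-1)=\int_0^1t^{2(K-1)}dt$ and $1-t^2\ge1-t$ on $[0,1]$,
\[
r_i\le\int_0^1e^{-\lambda(1-t^2)}dt\le\int_0^1te^{-\lambda(1-t^2)}dt+\int_0^1(1-t)e^{-\lambda(1-t)}dt\le\frac1{2\lambda}+\frac1{\lambda^2}.
\]
So $r_i\le\rho(d_N)$, and minimizing over $\gamma$ gives the first inequality in (a). The second follows from \eqref{eq:slack} and Lemma~\ref{lem:arm}.

\textsc{Step} 3 (part (b)). The upper bound holds because $\rho\le1$. In \eqref{eq:swap} with $a=a'\ne0$ and $\widetilde V=\hV$, the ratio tends to $2(1-\epsilon)$, and $\epsilon$ is arbitrary. For Remark~\ref{rem:fs}, let unit $1$ be the switcher and unit $N$ the never-taker. After subtracting $1$ from every $x_i$, the first stage is this example with $a=a'=-1/N_1$.

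\textsc{Step} 4 (part (c)). Part (a) gives $\limsup_{d\to\infty}d\{\Lambda(d)-1\}\le1/2$. For the lower bound, fix $\lambda>0$ and let $N_1=N_0=n$. Give $n$ units odds $1$ and $x_i=y_i=0$. Give the other $n$ units odds $\lambda^2/n^2$ and $x_i=y_i=1$, and let $H$ be the number of them that are assigned. Then
\[
\hM=\frac{2H}n-1,\qquad\hV=\frac{2H(n-H)}{n^2(n-1)},\qquad d_N=2\,\ER[H]\Bigl(1-\frac{\ER[H]}n\Bigr).
\]
The probability that $H=j$ is proportional to $\binom nj^2(\lambda/n)^{2j}$. This is at most $\lambda^{2j}/j!^2$ and converges to that value as $n\to\infty$. By dominated convergence, all moments of $H$ converge to those of the law proportional to $\lambda^{2j}/j!^2$. That law has second moment $\lambda^2$ and mean $\nu=\lambda I_1(2\lambda)/I_0(2\lambda)$, where $I_0$ and $I_1$ are modified Bessel functions. Hence
\[
d_N\to2\nu,\qquad\frac{\VR[\hM]}{\ER[\hV]}\to\frac{4(\lambda^2-\nu^2)}{2\nu}.
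\]
Formula 9.7.1 of \citet{AbSt} gives $I_1(z)/I_0(z)=1-1/(2z)-1/(8z^2)+O(z^{-3})$. Therefore
\[
\nu=\lambda-\frac14-\frac1{32\lambda}+O(\lambda^{-2}),\qquad4(\lambda^2-\nu^2)-2\nu=\frac12+O(\lambda^{-1}).
\]
Given $d$, choose $\lambda$ by continuity so that $2\nu=d+1$. Then $d_N\ge d$ for large $n$, and $\Lambda(d)\ge1+\{1/2+O(1/d)\}/(d+1)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:repair}}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
The condition $1/\lambda_1+1/\lambda_0\le1$ holds if and only if $(a+a')^2\le\lambda_1a^2+\lambda_0a'^2$ for all $a,a'$. If it holds, then $(U-W)^2\le\lambda_1U^2+\lambda_0W^2$, and Lemma~\ref{lem:arm} gives exact conservativeness. The converse follows from \eqref{eq:swap} on letting $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
\textsc{Step} 1 (known centres). By \eqref{eq:linear}, \eqref{eq:two} and $c_i^2\le2f_i^2+2g_i^2$,
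\[
\VR[\hM]\le\sum_iv_ic_i^2+\ER\Bigl[\frac1{2K-1}\sum_{i\in T}(f_i^2+g_i^2)\Bigr].
\]
The pair $(S,S')$ is exchangeable, and $K/(2K-1)\le1$ for $K\ge1$. Hence
\[
\ER\Bigl[\frac{\sum_{i\in T}f_i^2}{2K-1}\Bigr]=2\,\ER\Bigl[\frac{\sum_{i\in S\setminus S'}f_i^2}{2K-1}\Bigr]\le2\,\ER\Bigl[\max_{i\in S}f_i^2\Bigr].
\]
The same argument applies to $g$, using $S'\setminus S\subset S^c$. Together with \eqref{eq:slack}, this gives
\begin{equation}\label{eq:known}
\VR[\hM]\le V_1+2\,\ER\Bigl[\max_{i\in S}f_i^2\Bigr]+V_0+2\,\ER\Bigl[\max_{i\notin S}g_i^2\Bigr].
\end{equation}

\textsc{Step} 2 (estimated centres). For $i\in S$ we have $f_i=\{(N_1-1)J_i+U\}/N_1$. Since $(N_1-1)^2+(2N_1-1)=N_1^2$, the Cauchy--Schwarz inequality gives
\[
f_i^2\le J_i^2+\frac{U^2}{2N_1-1}.
\]
Now use both inequalities of Lemma~\ref{lem:arm}, the bound $2/(2N_1-1)\le1/(N_1-1)$ and the identity $\sum_{i\in S}J_i^2=\hat s_1^2/(N_1-1)$:
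\begin{align*}
V_1+2\,\ER\Bigl[\max_{i\in S}f_i^2\Bigr]&\le\frac{N_1}{N_1-1}V_1+2\,\ER\Bigl[\max_{i\in S}J_i^2\Bigr]\\
&\le\ER\Bigl[\sum_{i\in S}J_i^2+2\max_{i\in S}J_i^2\Bigr].
\end{align*}
The same bound holds for the unassigned arm. Substituting both into \eqref{eq:known} proves (a).

\textsc{Step} 3 (part (b)). Use \eqref{eq:swap} with $a=a'=1$. At $s_1$, each arm has $\sum J_i^2=n/(n-1)$ and $\max J_i^2=1$. Exact conservativeness thus requires $2\{n/(n-1)+\gamma\}\ge4(1-\epsilon)$ for every $\epsilon\in(0,1)$, that is, $\gamma\ge1-1/(n-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
Fix $\mathbf a\in\mathbb R^2$. If $Z_i=z$, then $\mathbf j_i$ lies in the range of $G_z$, so $(\mathbf a'\mathbf j_i)^2\le h_z\,\mathbf a'G_z\mathbf a$ by the Cauchy--Schwarz inequality. Hence $\mathbf a'\widehat\Sigma^*\mathbf a$ is at least the estimator \eqref{eq:Vstar} computed from the response $a_1\Delta Y_i+a_2\Delta D_i$. Apply Theorem~\ref{thm:repair}(a).
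\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
\textsc{Step} 1 (the variance estimators). Let $Q=\sum_{i\in S}f_i^2+\sum_{i\notin S}g_i^2$, which has mean $V_N^+$. By \eqref{eq:two},
\[
\VR[Q]\le2\sum_iv_i(f_i^2-g_i^2)^2\le2\sum_iv_i(f_i^4+g_i^4)\le2\varepsilon_N(V_N^+)^2 .
\]
By \eqref{eq:s1}, $\hV\ge Q-U^2/N_1-W^2/N_0$. Lemma~\ref{lem:arm} gives $\ER[U^2]/N_1\le V_1/N_1\le\varepsilon_NV_N^+$, and likewise for $W$. Thus $\hV\ge V_N^+\{1-o_p(1)\}$.

Next, $\sum_{i\in S}J_i^2-\hat s_1^2/N_1=N_1^{-1}\sum_{i\in S}J_i^2$, which lies between $0$ and $\max_{i\in S}J_i^2$. For $i\in S$, $J_i$ equals $f_i$ minus the mean of the other assigned $f_j$, so $J_i^2\le4\varepsilon_NV_N^+$. Treating the other arm in the same way gives $0\le\hV^*-\hV\le24\,\varepsilon_NV_N^+$. This proves the first claim.

\textsc{Step} 2 (size). It suffices to consider subsequences along which $V_N/V_N^+$ converges to some $\zeta\in[0,1]$. If $\zeta=0$, then $\VR[\hM]\le2V_N=o(V_N^+)$, and the rejection probability tends to zero by Chebyshev's inequality. If $\zeta>0$, then
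\[
\max_i(c_i-\bar c)^2/V_N\le16\,\varepsilon_NV_N^+/V_N\to0,\qquad d_N\ge V_N/\max_i(c_i-\bar c)^2\to\infty .
\]
By Lemma~\ref{lem:rej}(b), $(\hM-m)/V_N^{1/2}$ is asymptotically standard normal. Since $\hV\ge V_N\{1-o_p(1)\}$, the limit superior of the rejection probability is at most $\alpha$.
\end{proof}

\end{document}
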